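\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\capa}{\mathrm{cap}}

\begin{document}

\title{The exact rate of privacy leakage propagation\\ in arbitrary overlapping group structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In differentially private overlapping grouped learning (DP-OGL), each group of workers trains its own model, and workers with several memberships carry information between groups. Kiani, Boenisch and Draper bounded the resulting leakage between two workers. Their analysis of information degradation is limited to string structures with convex smooth losses, and they left general structures open. We prove a bound that covers every structure, every loss and every sampling rate. After $K$ mixing periods, the R\'enyi leakage of order $\alpha$ between workers at group distance $d$ is at most $(K-d)_+\Gamma(\alpha)$, where $\Gamma$ is the value of a convex program over random cuts of the structure. Under full participation we show that $\Gamma$ is the exact worst-case growth rate in three settings, one of which uses only convex smooth losses and allows any overlap pattern. The rate tends to a minimum cut as $\alpha\downarrow1$. For large $\alpha$ it is $\Theta(\alpha^{1/(2^{d+1}-1)})$ on every structure, whereas the earlier rates are linear in $\alpha$ and independent of $d$.
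\end{abstract}

\section{Introduction}

Federated learning \cite{mcmahan} lets workers train a model together while their data stay local. When workers trust some peers more than others, it is natural to train one model per group and to let groups overlap. The overlaps spread useful knowledge. They also let a worker's data influence models that are seen by workers with whom it shares no group.

Kiani, Boenisch and Draper \cite{kiani} proposed the DP-OGL algorithm for this setting and identified two effects that limit such leakage. Information needs time to cross the structure (\emph{propagation delay}), and it meets fresh noise on the way (\emph{information degradation}). Delay saves only a bounded number of epochs. The long-run protection of a distant worker therefore depends on degradation, which is the subject of this paper.

\subsection{Background}

Theorem~1 of \cite{kiani} accounts for delay on any structure. Theorem~2 of \cite{kiani} adds degradation by the log-Sobolev method of \cite{ye}. It requires convex smooth losses, full participation, and groups arranged in a string. Structures with several propagation paths are posed there as an open problem. In the long run, both theorems charge a distant observer the same amount per epoch as an observer who sees all of the target's groups (see Sec.~\ref{sec:disc}).

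Pairwise guarantees have also been developed for gossip algorithms \cite{muffliato}. The sharpest accountants that we know \cite{bellet,koskela} write the observer's view as a linear function of the updates and the noise. As noted in \cite{koskela}, they cover updates that depend only on the data and on that view. In DP-OGL, all leakage between groups passes through nonlinear functions of models that the observer does not see. Amplification by iteration \cite{feldman,ye,bok} handles hidden states, but for the last iterate of a single trajectory. Strong data processing inequalities \cite{pw,grosse,vandenbroucque} contract a divergence by a factor attached to a channel or a Bayesian network, whereas we need an additive rate for channels that are used indefinitely and with feedback.

The closest results in information theory concern cuts. The cut-set bound is classical \cite{elgamal}, and Fong and Tan \cite{fong} used R\'enyi divergence to prove strong converses for it. Ling and Scarlett \cite{ling} showed that the error exponent for sending one bit over a network of pairwise reversible channels equals a maximum flow. For that exponent, the length of a path costs nothing. We find the same behavior as $\alpha\downarrow1$, but not at the orders $\alpha>1$ used in R\'enyi differential privacy (RDP) \cite{mironov}.

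\subsection{Contributions}

Theorem~\ref{thm:upper} is a finite-time bound that combines delay and degradation on every group structure. It contains the DP-OGL bound of \cite[Thm.~1]{kiani} as its simplest case, and needs none of the assumptions of \cite[Thm.~2]{kiani}. Its main tool is a composition lemma that uses many cuts at once and charges each group at a reduced R\'enyi order.

Theorem~\ref{thm:lower} constructs losses for which the unmodified algorithm leaks at exactly the rate in Theorem~\ref{thm:upper}. Theorem~\ref{thm:order} evaluates this rate, and shows that the group distance alone determines its exponent of growth in $\alpha$.

Sec.~\ref{sec:setting} gives the setting and Sec.~\ref{sec:alg} recalls the algorithm. Sec.~\ref{sec:privacy} states the results, with examples. Sec.~\ref{sec:disc} compares them with \cite{kiani}, and Sec.~\ref{sec:concl} concludes. The proofs are in the appendices.

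\section{Problem Setting}\label{sec:setting}

\subsection{System Design}

We follow \cite{kiani}. The set of workers is $\calN$, and the set of groups is $\calM$, with $M=|\calM|$. Group $m$ has members $\calN_m$ and a trusted master that holds a model in $\R^v$. Worker $j$ belongs to the groups in $\calM_j$. Two groups are adjacent if they share a worker. Different components of this graph evolve independently, so we assume that it is connected. We write $\rho_{m,j}$ for the graph distance from group $m$ to the set $\calM_j$.

\subsection{Threat Model and Privacy Leakage}

Fix a targeted worker $n$ and an honest-but-curious worker $i\ne n$. Their group distance is $d=\min_{m\in\calM_n}\rho_{m,i}$. Worker $i$ sees every model of every group in $\calM_i$. We call these groups \emph{observed} and the others \emph{hidden}. A worker other than $n$ is a \emph{relay} if it belongs to at least two groups, and a \emph{resident} if it belongs to one. Group $m$ has $g_m$ residents. We set $\iota_m=1$ if $n\in\calN_m$, and $\iota_m=0$ otherwise.

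We compare two runs, one with worker $n$'s dataset and one without it. In the latter, the updates of $n$ are zero and all public parameters are unchanged. Leakage is measured by the R\'enyi divergence
\[
R_\alpha(P\|P')=\frac1{\alpha-1}\log \E_{P}\Big[\Big(\frac{dP}{dP'}\Big)^{\alpha-1}\Big],\qquad \alpha>1,
\]
between the two laws of worker $i$'s view. Maximizing over the untrusted workers $i$ gives the per-worker guarantee under either threat model of \cite{kiani}.

\section{The DP-OGL Algorithm}\label{sec:alg}

Epochs are divided into \emph{periods} of length $S$. Epoch $rS+s+1$ has period $r\ge0$ and phase $s\in\{0,\dots,S-1\}$. At its start, the model of group $m$ is $\theta_m^{r,s}$, with $\theta_m^{r,S}=\theta_m^{r+1,0}$. The initial models are fixed.

In phase $0$, the inter-group epoch, worker $j$ starts from the average of $\theta_{m'}^{r,0}$ over $m'\in\calM_j$. In the other phases, its work for group $m$ starts from $\theta_m^{r,s}$. It takes $L$ mini-batch gradient steps of size $\eta$, with total displacement $\Delta_{j,m}^{r,s}$. The master includes each member in a set $\calW_m^{r,s}$ independently with probability $\pi_m>0$, and computes
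\begin{equation}\label{eq:alg}
\theta_m^{r,s+1}=\theta_m^{r,s}+\frac{1}{\pi_m|\calN_m|}\sum_{j\in\calW_m^{r,s}}\Clip(\Delta_{j,m}^{r,s},c_m)+h_mz_m^{r,s},
\qquad h_m=\frac{c_m\sigma_m}{\pi_m|\calN_m|}.
\end{equation}
Here $\Clip(\cdot,c)$ is the projection onto the centered ball of radius $c$, and the $z_m^{r,s}$ are independent standard Gaussian vectors. One worker thus moves the model by at most $h_m/\sigma_m$ per epoch.

The choice of mini-batches is unrestricted in \cite{kiani}. We allow any schedule fixed in advance. An \emph{instance} consists of the losses, the datasets and this schedule. Our upper bounds extend to randomly drawn schedules by conditioning on the schedule.

We write $\epsilon_{n,i}(K)$ for the R\'enyi divergence between the two views after $K$ periods, maximized over the two directions. This is the quantity bounded by $\epsilon_{n,i}^{1:t}$ in \cite{kiani}, at $t=KS+1$. Any other $t$ is covered by taking $K=\lceil (t-1)/S\rceil$.

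Our bounds use the losses only through one optional parameter.

\begin{definition}[Expansion]\label{def:exp}
An instance has expansion $\Lambda\in[1,\infty]$ if, for every hidden group $m$, every epoch of phase $s\ge1$ and every possible sampled set $\calW$, the map
\[
\theta\mapsto\theta+\frac1{\pi_m|\calN_m|}\sum_{j\in\calW\setminus\{n\}}\Clip(\Delta_{j,m}^{r,s}(\theta),c_m)
\]
is $\Lambda$-Lipschitz.
\end{definition}

Every instance has expansion $\infty$. For $\beta$-smooth losses, each $\Delta$ is Lipschitz with constant $(1+\eta\beta)^L-1$, so under full participation one may take $\Lambda=(1+\eta\beta)^L$. Suppose in addition that the losses are convex, that $\eta\le2/\beta$, and that clipping is never active, as happens when gradients have norm at most $\min_mc_m/(\eta L)$. Gradient steps are then nonexpansive, and the map is an average of nonexpansive maps, so $\Lambda=1$.

\section{Privacy Analysis}\label{sec:privacy}

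\subsection{Delay and Degradation on Any Structure}

A \emph{cut} is a set of groups $B$ with $\calM_i\subseteq B\subseteq\calM$. Let $k_m(B)$ be the number of relays of group $m$ that also belong to a group outside $B$. For a hidden group $m$, define $\omega_m\in\R^S$ by
\[
\omega_{m,s}=\frac{\Lambda^{-s}}{S_\Lambda},\qquad S_\Lambda=\sum_{l=0}^{S-1}\Lambda^{-2l}.
\]
Then $\|\omega_m\|^2=1/S_\Lambda$, with $S_1=S$ and $S_\infty=1$. If $\Lambda=\infty$, or if $m$ is observed, we set $\omega_m=(1,0,\dots,0)$. With $\mathbf 1$ the all-ones vector in $\R^S$, define
\begin{equation}\label{eq:mu}
\mu_m(B)=\frac{1_{\{m\in B\}}}{\sigma_m}\big(\iota_m\mathbf 1+2k_m(B)\,\omega_m\big),
\qquad \capa(B)=\frac12\sum_m\|\mu_m(B)\|^2 .
\end{equation}
The entries of $\mu_m(B)$ bound the shifts of group $m$'s noise that suffice, over one period, to hide worker $n$ and everything outside $B$.

For a probability distribution $w$ on cuts, let
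\begin{equation}\label{eq:gamma}
q_m(w)=\frac1{\alpha-1}+w(m\notin B),\qquad
\Gamma^{m}(w)=\frac12\E_w\|\mu_m(B)\|^2+\frac{\|\E_w\mu_m(B)\|^2}{2q_m(w)},
\end{equation}
and define the \emph{leakage rate}
\begin{equation}\label{eq:rate}
\Gamma_\Lambda(\alpha)=\min_w\sum_{m\in\calM}\Gamma^{m}(w).
\end{equation}
This is a convex program. Its value does not depend on $v$, on the $c_m$, or on the numbers of residents.

To exploit sampling, let $\epsilon_m(k,\iota;\gamma)$ be the worst-case order-$\gamma$ R\'enyi divergence of one sampled noisy aggregation in group $m$, when $k$ clipped updates are replaced arbitrarily and $\iota$ further updates are set to zero in one of the two runs. In particular, $\epsilon_m(0,1;\gamma)$ is the RDP curve of the sampled Gaussian mechanism \cite{mtz}.

\begin{theorem}\label{thm:upper}
Consider any group structure, any sampling rates, and any instance with expansion $\Lambda\in[1,\infty]$. For every $K\ge1$, $\alpha>1$ and distribution $w$ on cuts,
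\begin{equation}\label{eq:main}
\epsilon_{n,i}(K)\le\sum_{m\in\calM}(K-\rho_{m,n}-\rho_{m,i})_+\,\Gamma^{m}(w).
\end{equation}
In particular, $\epsilon_{n,i}(K)\le(K-d)_+\,\Gamma_\Lambda(\alpha)$.

Moreover, let $b_m=w(\mu_m(B)\ne0)$ and $\alpha_m=1+b_m/q_m(w)\le\alpha$. For any $m$ with $b_m>0$, the term $\Gamma^m(w)$ in \eqref{eq:main} may be replaced by
\begin{equation}\label{eq:sampled}
\E_w\Big[1_{\{m\in B\}}\Big(\epsilon_m(k_m(B),\iota_m;\alpha_m)+(S-1)\,\epsilon_m(0,\iota_m;\alpha_m)\Big)\Big].
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:upper}. Two comments help to read the bound. First, if $w$ is concentrated on the cut $\calM$, then \eqref{eq:sampled} gives
\[
\sum_{m\in\calM_n}S\,(K-\rho_{m,i})_+\,\epsilon_m(0,1;\alpha).
\]
This is the DP-OGL bound of \cite[Thm.~1]{kiani} at $t=KS+1$, with the exact RDP curve in place of an estimate of it.

Second, other choices of $w$ gain in three ways. A relay carries outside information only once per period. A hidden group can spread the corresponding shift over all $S$ epochs. Finally, mixing several cuts lowers the order $\alpha_m$ at which each group is charged.

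\subsection{Optimality of the Rate}

\begin{theorem}\label{thm:lower}
Let $\pi_m=1$ for all $m$. Fix the group structure, the pair $(n,i)$, the parameters of the algorithm, $\alpha>1$ and $\beta>0$. In each case below there are instances with expansion $\Lambda$, one for each large $K$, such that
\[
\lim_{K\to\infty}\frac{\epsilon_{n,i}(K)}K=\Gamma_\Lambda(\alpha).
\]
\begin{enumerate}
\item[(a)] $\Lambda=1$, $v\ge M$, and every hidden group has $g_m\ge2\alpha\sigma_m\big(\sum_{m'\in\calM_n}\sigma_{m'}^{-2}\big)^{1/2}$ residents. The losses can be taken convex and $\beta$-smooth, with clipping never active.
\item[(b)] $\Lambda=1$, $v=1$, and every relay belongs to exactly two groups. The losses can be taken $\beta$-smooth. No residents are needed.
\item[(c)] $\Lambda=\infty$, $v=1$, and sufficiently many residents, depending on $K$, are added to each group.
\end{enumerate}
\end{theorem}

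The proof is in App.~\ref{app:lower}. With equal noise multipliers and a target in a single group, case (a) asks for $2\alpha$ residents per hidden group. Case (b) covers strings and rings with groups of any size. When $S=1$, every instance has expansion $1$, so (a) and (b) then give the exact rate over all losses. For general $S$, case (c) shows that no bound that holds for all losses and ignores the numbers of residents, as \cite[Thm.~1]{kiani} does, can have a slope below $\Gamma_\infty(\alpha)$.

\subsection{Privacy Boost from Distance}

For $0\le l\le d$, the set $B_l=\{m:\rho_{m,n}\ge l\}$ is a cut. We call it a \emph{layer cut}. For $H\ge1$, define
\begin{equation}\label{eq:phi}
\Phi_H(\alpha)=\frac1{\alpha-1}\ \min_{\alpha=a_0\ge a_1\ge\dots\ge a_H=1}\ \sum_{l=1}^H\frac{a_{l-1}}{a_l}(a_{l-1}-a_l).
\end{equation}

\begin{theorem}\label{thm:order}
The following hold for every structure and every $\Lambda$.
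\begin{enumerate}
\item[(i)] $\min_B\capa(B)\le\Gamma_\Lambda(\alpha)\le\alpha\min_B\capa(B)$.
\item[(ii)] If $H$ of the layer cuts have capacity at most $C$, then $\Gamma_\Lambda(\alpha)\le C\,\Phi_H(\alpha)$.
\item[(iii)] $\Gamma_\Lambda(\alpha)\ge C'\,\Phi_{d+1}(\alpha)$, for a constant $C'>0$ that does not depend on $\alpha$.
\item[(iv)] $\frac12\alpha^{1/(2^H-1)}\le\Phi_H(\alpha)\le\min\{\alpha^{1/H},\,5\alpha^{1/(2^H-1)}\}$.
\end{enumerate}
Consequently $\Gamma_\Lambda(\alpha)=\Theta\big(\alpha^{1/(2^{d+1}-1)}\big)$ as $\alpha\to\infty$.
\end{theorem}

The proof is in App.~\ref{app:order}. At distances $0,1,2,3$, the rate grows like $\alpha$, $\alpha^{1/3}$, $\alpha^{1/7}$, $\alpha^{1/15}$. Thus distance suppresses the upper tail of the privacy loss very quickly. By (i), however, no amount of distance brings the worst-case rate below the minimum cut.

\subsection{Illustrative Examples}

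In these examples $\pi_m=1$ and $\sigma_m=\sigma$, and each of $n$ and $i$ belongs to one group. The DP-OGL bounds of \cite{kiani} then grow by $S\alpha/(2\sigma^2)$ per period in the long run.

\begin{example}[String]\label{ex:string}
Let $n$ and $i$ be at the two ends of a string. As shown in App.~\ref{app:order},
\begin{equation}\label{eq:string}
\Gamma_\Lambda(\alpha)=\frac1{\alpha-1}\ \min_{\alpha=a_0\ge\dots\ge a_{d+1}=1}\ \sum_{l=1}^{d+1}\capa(B_{l-1})\frac{a_{l-1}}{a_l}(a_{l-1}-a_l).
\end{equation}
If adjacent groups share $k$ workers and $d\ge2$, then Theorem~\ref{thm:order}, applied to $B_1,\dots,B_{d-1}$, gives
\[
\epsilon_{n,i}(K)\le(K-d)_+\,\frac{2k^2}{S_\Lambda\sigma^2}\,\alpha^{1/(d-1)}.
\]
The dependence on $S$ improves from $S$ to $1$ for arbitrary losses, and to $1/S$ when $\Lambda=1$.
\end{example}

\begin{example}[Ring]
Take a ring with $M=10$, $S=10$ and one relay between adjacent groups. This structure appears in the experiments of \cite{kiani} but is outside the scope of \cite[Thm.~2]{kiani}. Put $n$ and $i$ in opposite groups. Each of $B_1,\dots,B_4$ has capacity $4/(S_\Lambda\sigma^2)$, so $\Gamma_\Lambda(\alpha)\le4\alpha^{1/4}/(S_\Lambda\sigma^2)$. At $\alpha=16$, the cost per period drops from $80/\sigma^2$ to at most $8/\sigma^2$ for arbitrary losses, and to at most $0.8/\sigma^2$ when $\Lambda=1$.
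\end{example}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with the Log-Sobolev Bound}

In \cite[Thm.~2]{kiani}, the cost of each period is multiplied by a bounded number of factors $\alpha/(\alpha+\bar h_m^{t}c_m^2\sigma_m^2)$, where $\bar h_m^t$ is a log-Sobolev constant at epoch $t$. The recursion that defines these constants accumulates the noise variance of all earlier epochs, so $\bar h_m^t=O(1/t)$. The factors therefore tend to one, and that bound equals $K\alpha\,\capa(\calM)-o(K)$.

Our slope is never larger, by Theorem~\ref{thm:order}(i). It is strictly smaller if some cut has less capacity than $\calM$. For any $d\ge1$, it is smaller by a factor that is unbounded in $\alpha$. This comparison is between growth rates. We do not claim to improve on the numerical value of \cite[Thm.~2]{kiani} at every horizon.

That theorem also allows convex smooth losses with active clipping. For this class we may take $\Lambda=(1+\eta\beta)^L$. The inequality of arithmetic and geometric means gives $\omega_{m,s}\le\Lambda^{S-1}/S$ for hidden groups, and hence $\Gamma_\Lambda\le\Lambda^{2(S-1)}\Gamma_1$. Under the conditions of Theorem~\ref{thm:lower}(a), the worst-case slope of this class therefore lies between $\Gamma_1$ and $e^{2\eta\beta L(S-1)}\Gamma_1$.

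\subsection{DP-OGL and DP-OGL+}

The variant DP-OGL+ was introduced in \cite{kiani} to remove the factor $S$ from the leakage per period, at the price of giving up protection inside groups. We do not analyze it. Since $\capa(B_1)$ does not grow with $S$, Theorem~\ref{thm:upper} shows that for $d\ge1$ the leakage per period of DP-OGL itself is bounded uniformly in $S$.

\section{Conclusion and Future Work}\label{sec:concl}

Information degradation in DP-OGL is governed by a convex program over cuts, for any number of propagation paths. The narrowest cut sets the rate near order one, and the group distance sets the exponent of its growth with the order.

Several questions remain. Our lower bounds assume full participation and use a fresh data point in every epoch. We do not know the exact rate with worker sampling or with fixed full-batch losses. For $S\ge2$, we also do not know it for $1<\Lambda<\infty$, or for arbitrary losses with groups of fixed size. Finally, smoothness may give further savings over short horizons, and strong convexity may do so over long ones.

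\appendices

\section{Preliminaries}\label{app:prelim}

We write $\KL$ for relative entropy. We use its chain rule and joint convexity, data processing for $\KL$ and $R_\alpha$ \cite{erven}, and adaptive composition of RDP \cite{mironov}. The Donsker--Varadhan inequality $\E_\tau f\le\KL(\tau\|p)+\log\E_pe^f$, applied with $f$ linear and with $f=(\gamma-1)\log(p/p')$, gives
\begin{align}
\KL\big(\tau\,\|\,N(0,I)\big)&\ge\tfrac12\|\E_\tau z\|^2,\label{eq:mean}\\
\KL(\tau\|p')&\le\tfrac{\gamma}{\gamma-1}\KL(\tau\|p)+R_\gamma(p\|p')\qquad(\gamma>1).\label{eq:dv}
\end{align}
Data processing gives, for any event $E$,
\begin{equation}\label{eq:event}
R_\alpha(P\|P')\ge\tfrac\alpha{\alpha-1}\log P(E)-\log P'(E).
\end{equation}
We also use that an absolutely continuous function has derivative zero almost everywhere on its zero set.

\begin{lem}[Mogulskii {\cite[Sec.~5.1]{dz}}]\label{lem:ldp}
Let $z^0,z^1,\dots$ be independent standard Gaussian vectors. Let $Z^K$ be the piecewise linear path on $[0,1]$ with $Z^K(r/K)=K^{-1}\sum_{r'<r}z^{r'}$. Put $I(Z)=\frac12\int_0^1\|\dot Z\|^2$ if $Z$ is absolutely continuous with $Z(0)=0$, and $I(Z)=\infty$ otherwise. In the uniform topology, the sublevel sets of $I$ are compact, and every closed set $F$ satisfies $\limsup_KK^{-1}\log\Pr(Z^K\in F)\le-\inf_FI$.
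\end{lem}

\section{Random-Cut Composition Lemma}\label{app:cut}

The next lemma applies the chain-rule proof of the cut-set bound \cite{elgamal} inside the variational formula for R\'enyi divergence \cite{erven}. All cuts are evaluated on the same tilted law, whose cost is subtracted only once.

\begin{lem}\label{lem:cut}
Let $P$ and $P'$ be laws of a finite sequence of random vectors $(Y_a)$, with positive transition densities $p_a(\cdot|y)$ and $p'_a(\cdot|y)$, where $y$ is the history before index $a$. Let $O$ be a set of indices, and let $C$ be a random set of indices that contains $O$. Write $y'\sim_Cy$ if the two histories agree at the indices in $C$. Suppose that for every $a$, every $y$, and every law $\tau$ with $\KL(\tau\|p_a(\cdot|y))<\infty$,
\begin{equation}\label{eq:node}
\E_C\Big[1_{\{a\in C\}}\sup_{y'\sim_Cy}\KL\big(\tau\|p'_a(\cdot|y')\big)\Big]\le\frac\alpha{\alpha-1}\KL\big(\tau\|p_a(\cdot|y)\big)+G_a .
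\end{equation}
Then the marginals on $O$ satisfy $R_\alpha(P_O\|P'_O)\le\sum_aG_a$.
\end{lem}

\begin{IEEEproof}
Let $\ell=\log(dP_O/dP'_O)$. For large $\lambda$, let $N_\lambda=\E_P[e^{(\alpha-1)\ell}1_{\{|\ell|\le\lambda\}}]>0$. Define a law on the whole sequence by $d\tilde P=N_\lambda^{-1}e^{(\alpha-1)\ell}1_{\{|\ell|\le\lambda\}}\,dP$. Then
\[
\KL(\tilde P\|P)=(\alpha-1)\E_{\tilde P}\ell-\log N_\lambda,\qquad
\KL(\tilde P_O\|P'_O)=\alpha\E_{\tilde P}\ell-\log N_\lambda .
\]
Both are finite, and
\begin{equation}\label{eq:var}
\KL(\tilde P_O\|P'_O)-\frac\alpha{\alpha-1}\KL(\tilde P\|P)=\frac{\log N_\lambda}{\alpha-1}.
\end{equation}
Let $\tau_a$ be the law of $Y_a$ under $\tilde P$ given the whole history $Y_{<a}$. The chain rule gives $\KL(\tilde P\|P)=\sum_a\E_{\tilde P}\KL(\tau_a\|p_a(\cdot|Y_{<a}))$.

Fix a value of $C$. Let $\tilde p_a^{\,C}$ and $p_a'^{\,C}$ be the laws of $Y_a$ under $\tilde P$ and $P'$, given only the earlier variables with indices in $C$. By data processing, the chain rule, and convexity in the first argument,
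\[
\KL(\tilde P_O\|P'_O)\le\KL(\tilde P_C\|P'_C)=\sum_{a\in C}\E_{\tilde P}\KL(\tilde p_a^{\,C}\|p_a'^{\,C})\le\sum_{a\in C}\E_{\tilde P}\KL(\tau_a\|p_a'^{\,C}).
\]
The law $p_a'^{\,C}$ is a mixture of the laws $p'_a(\cdot|y')$ with $y'\sim_CY_{<a}$. By convexity in the second argument, $\KL(\tau_a\|p_a'^{\,C})$ is at most the supremum in \eqref{eq:node}. Averaging over $C$ and applying \eqref{eq:node} shows that the left side of \eqref{eq:var} is at most $\sum_aG_a$. As $\lambda\to\infty$, the right side increases to $R_\alpha(P_O\|P'_O)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $P$ and $P'$ be the laws of the two runs, in either order. For $0\le r<K$, let $Y_{r,m}=\theta_m^{r,S}$ if $m$ is hidden, and $Y_{r,m}=(\theta_m^{r,1},\dots,\theta_m^{r,S})$ if $m$ is observed. Order the pairs $(r,m)$ lexicographically. The view consists of the variables indexed by $O=\{(r,m):m\in\calM_i\}$.

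Given the models at the start of a period, the groups evolve independently during that period. The transition density of $Y_{r,m}$ is positive, and it depends only on the starting models of $m$ and of its neighbors.

\subsection{One Group During One Period}

The next lemma spreads a shift over several noise additions, as in amplification by iteration \cite{feldman,bok}. What we need in addition is that the vector $\xi$ is the same for all cuts.

\begin{lem}\label{lem:period}
Fix $(r,m)$ and the starting models of the first run, and let $p$ be the resulting law of $Y_{r,m}$. Let $\kappa=\KL(\tau\|p)<\infty$. There is a vector $\xi\in\R^S$ with $\|\xi\|^2\le2\kappa$ that has the following property. Let $B\ni m$ be a cut. Let $p'$ be the law of $Y_{r,m}$ in the second run, from starting models that agree with those of the first run at $m$ and at its neighbors in $B$. Then
\[
\KL(\tau\|p')\le\kappa+\langle\xi,\mu_m(B)\rangle+\tfrac12\|\mu_m(B)\|^2 .
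\]
\end{lem}

\begin{IEEEproof}
We drop the indices $r$ and $m$. Let $\mathbb P$ be the joint law of the period's sampled sets $\calW$ and noises $z_0,\dots,z_{S-1}$. Let $Y=Y(\calW,z)$ be the output of the first run. Define $d\tilde{\mathbb P}=\frac{d\tau}{dp}(Y)\,d\mathbb P$. Under $\tilde{\mathbb P}$ the output has law $\tau$, and $\KL(\tilde{\mathbb P}\|\mathbb P)=\kappa$. Put
\[
\xi_s=\Big(\E_{\tilde{\mathbb P}}\big\|\E_{\tilde{\mathbb P}}[z_s\mid\calW,z_{<s}]\big\|^2\Big)^{1/2}.
\]
The chain rule and \eqref{eq:mean} give $\|\xi\|^2\le2\kappa$.

Now fix $B$ and $p'$, and let $k=k_m(B)$. Drive the second run with the same sampled sets and with noises $z_s+\delta_s$. Write the two recursions as
\[
\theta_{s+1}=A_s+hu_s+hz_s,\qquad\theta'_{s+1}=A'_s+hu'_s+h(z_s+\delta_s).
\]
Here $hu_s$ and $hu'_s$ are the contributions of worker $n$, while $A_s$ and $A'_s$ collect the current model and all other updates. One of $u_s,u'_s$ is zero, so $\|u_s-u'_s\|\le\iota/\sigma$. In phase $0$, at most $k$ workers other than $n$ start from different points in the two runs. Hence $\|A_0-A'_0\|\le2kh/\sigma$. Choose
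\[
\delta_s=u_s-u'_s+\Clip\big((A_s-A'_s)/h,\ 2k\omega_s/\sigma\big).
\]
This is a function of $(\calW,z_{<s})$. It satisfies $\|\delta_s\|\le\mu_{m,s}(B)$ and
\[
\|\theta_{s+1}-\theta'_{s+1}\|=\big(\|A_s-A'_s\|-2kh\omega_s/\sigma\big)_+ .
\]
If $\omega=(1,0,\dots,0)$, the two trajectories coincide throughout the period. Otherwise $m$ is hidden, $\Lambda<\infty$, and $\|A_s-A'_s\|\le\Lambda\|\theta_s-\theta'_s\|$ for $s\ge1$. Since $\sum_l\Lambda^{-l}\omega_l=1$, induction on $s$ gives
\[
\|\theta_{s+1}-\theta'_{s+1}\|\le\frac{2kh}\sigma\,\Lambda^s\sum_{l>s}\Lambda^{-l}\omega_l ,
\]
so $\theta_S=\theta'_S$. In both cases the second run also outputs $Y(\calW,z)$.

Let $\mathbb P'$ be the law under which $\calW$ is distributed as before and $z_s\sim N(-\delta_s,I)$ given $(\calW,z_{<s})$. Under $\mathbb P'$, the vectors $z_s+\delta_s$ are independent standard Gaussians and are independent of $\calW$. So $Y$ has law $p'$ under $\mathbb P'$. Data processing gives
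\[
\KL(\tau\|p')\le\KL(\tilde{\mathbb P}\|\mathbb P')=\kappa+\sum_s\E_{\tilde{\mathbb P}}\big[\langle\delta_s,z_s\rangle+\tfrac12\|\delta_s\|^2\big].
\]
Conditioning on $(\calW,z_{<s})$ and applying Cauchy--Schwarz bounds $\E_{\tilde{\mathbb P}}\langle\delta_s,z_s\rangle$ by $\mu_{m,s}(B)\,\xi_s$.
\end{IEEEproof}

\subsection{Combining the Periods}

Draw $B$ from $w$, and let
\[
C=\big\{(r,m):\ r+\rho_{m,i}\le K-1\ \text{ and }\ (m\in B\text{ or }r<\rho_{m,n})\big\}.
\]
This set contains $O$. We verify \eqref{eq:node} at each $a=(r,m)$, writing $\kappa=\KL(\tau\|p_a(\cdot|y))$.

\textbf{Case 1 ($r+\rho_{m,i}>K-1$):} The index is never in $C$, so \eqref{eq:node} holds with $G_a=0$.

\textbf{Case 2 ($r+\rho_{m,i}\le K-1$ and $r<\rho_{m,n}$):} Here $n\notin\calN_m$. If $r\ge1$, then $(r-1,m')\in C$ for $m'=m$ and for every neighbor $m'$ of $m$, because distances change by at most one between neighbors. If $r=0$, the starting models are fixed. In either case $p'_a(\cdot|y')=p_a(\cdot|y)$. The left side of \eqref{eq:node} equals $\kappa$, so we may take $G_a=0$.

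\textbf{Case 3 ($\rho_{m,n}\le r\le K-1-\rho_{m,i}$):} The index is in $C$ exactly when $m\in B$. In that event, $y'\sim_Cy$ forces the starting models to agree at $m$ and at its neighbors in $B$. Note that $\frac\alpha{\alpha-1}-w(m\in B)=q_m(w)$. By Lemma~\ref{lem:period}, the left side of \eqref{eq:node} minus $\frac{\alpha}{\alpha-1}\kappa$ is at most
\[
-q_m\kappa+\langle\xi,\E_w\mu_m\rangle+\tfrac12\E_w\|\mu_m\|^2
\le-\tfrac12q_m\|\xi\|^2+\langle\xi,\E_w\mu_m\rangle+\tfrac12\E_w\|\mu_m\|^2\le\Gamma^m(w).
\]
So we may take $G_a=\Gamma^m(w)$.

For each $m$, Case 3 occurs for $(K-\rho_{m,n}-\rho_{m,i})_+$ values of $r$. Lemma~\ref{lem:cut} now gives \eqref{eq:main}. Since $\rho_{m,n}+\rho_{m,i}\ge d$, the bound $(K-d)_+\Gamma_\Lambda(\alpha)$ follows.

For \eqref{eq:sampled}, we treat Case 3 differently. Let $m\in B$. If $\mu_m(B)=0$, the two transition laws coincide and the supremum in \eqref{eq:node} is $\kappa$. Otherwise, composition over the $S$ epochs and data processing bound their order-$\alpha_m$ divergence by
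\[
\epsilon_m(k_m(B),\iota_m;\alpha_m)+(S-1)\,\epsilon_m(0,\iota_m;\alpha_m),
\]
and we apply \eqref{eq:dv} with $\gamma=\alpha_m$. After averaging over $B$, the coefficient of $\kappa$ is $w(m\in B)+b_m/(\alpha_m-1)=\alpha/(\alpha-1)$. Hence \eqref{eq:node} holds with $G_a$ equal to \eqref{eq:sampled}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By Theorem~\ref{thm:upper}, it suffices to prove $\liminf_K\epsilon_{n,i}(K)/K\ge\Gamma_\Lambda(\alpha)$. Let $P$ be the law of the run with worker $n$, and $P'$ the law of the run without it. In our instances, each relay checks whether its groups follow a prescribed course and raises an alarm if they do not. One-bit typicality checks of this kind are familiar from zero-rate distributed testing \cite{han}.

\subsection{The Dual Form of the Rate}

Let $w$ attain the minimum in \eqref{eq:rate}, and set
\[
x_m=\frac{\E_w\mu_m(B)}{q_m(w)},\qquad J_B=\frac12\sum_{m\in B}\|x_m+\mu_m(B)\|^2,\qquad J=\min_BJ_B .
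\]
The entries of $x_m$ are nonnegative. If $\Lambda=1$ and $m$ is hidden, then $x_m$ and all the $\mu_m(B)$ are multiples of $\mathbf 1$.

Write $q_m=\frac\alpha{\alpha-1}-\sum_{B\ni m}w(B)$. The partial derivative of $\sum_m\Gamma^m$ with respect to $w(B)$ is then $J_B$. By optimality, $w$ is supported on cuts with $J_B=J$. Expanding $J=\E_wJ_B$ gives
\begin{equation}\label{eq:dual}
\Gamma_\Lambda(\alpha)=J-\frac{\alpha}{2(\alpha-1)}\|x\|^2,\qquad\text{where }\|x\|^2=\sum_m\|x_m\|^2 .
\end{equation}
Since $\Gamma_\Lambda\ge0$, we have $\|x\|\le\sqrt{2J(1-1/\alpha)}\le\sqrt{2J}\,(1-\frac1{2\alpha})$. The cut $\calM$ gives $\sqrt{2J}\le\|x\|+\sqrt{2\capa(\calM)}$. Together these yield
\begin{equation}\label{eq:Jbound}
2J\le8\alpha^2\capa(\calM)=4\alpha^2S\sum_{m\in\calM_n}\sigma_m^{-2}.
\end{equation}

By \eqref{eq:event} and \eqref{eq:dual}, it is enough to construct instances and events $E_K$, determined by the view, such that
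\begin{equation}\label{eq:goal}
\log P(E_K)\ge-\tfrac12K\|x\|^2-o(K),\qquad\log P'(E_K)\le-KJ+o(K).
\end{equation}

\subsection{The Instances}

Any update of the form $-\nabla V(\phi)$, where $\phi$ is the worker's starting point, can be prescribed for a given worker, group and epoch. We give the worker a data point with loss $V/\eta$ as its first mini-batch, and a data point with zero loss for the other $L-1$ steps. So we only describe the updates. All of them have norm at most $c_m$, so clipping is never active.

Let $W=K^{2/3}$ and $\psi(t)=\min\{1,(t-1)_+\}$. In case (a), choose unit vectors $\ee_m\in\R^v$ with pairwise negative inner products, such as the vertices of a regular simplex. In cases (b) and (c), let $\ee_m=1$. The workers of group $m$ act as follows.
\begin{itemize}
\item Worker $n$, if it is a member and is present, sends $c_m\ee_m$ in every epoch.
\item A relay $j$ sends $(1-2\chi_{j,m}^r)c_m\ee_m$ in phase $0$, and zero in the other phases. The \emph{alarm} $\chi_{j,m}^r\in[0,1]$ is a function of the relay's starting point.
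\item The residents together move the model by $F_m^{r,s}$, a function of $\theta_m^{r,s}$.
\end{itemize}
If group $m$ has $\bar k_m$ relays, then \eqref{eq:alg} becomes
\begin{equation}\label{eq:dyn}
\theta_m^{r,s+1}=\theta_m^{r,s}+F_m^{r,s}+y_{m,s}+h_m\zeta_m^{r,s},
\end{equation}
where
\begin{gather*}
y_{m,s}=h_m\Big(x_{m,s}+\frac{\iota_m+\bar k_m1_{\{s=0\}}}{\sigma_m}\Big)\ee_m,\qquad
\zeta_m^{r,s}=z_m^{r,s}-(x_{m,s}+\nu_m^{r,s})\ee_m,\\
\nu_m^{r,s}=\frac1{\sigma_m}\Big(\iota_m1_{\{n\text{ absent}\}}+2\cdot1_{\{s=0\}}\sum_j\chi_{j,m}^r\Big).
\end{gather*}
Let $X_{m,s}^r=\sum_{r'<r}\zeta_m^{r',s}$ and $X_m^r=(X_{m,s}^r)_s$. Define
\[
E_K=\big\{\|X_m^r\|\le W\text{ for all }m\in\calM_i\text{ and }r\le K\big\}.
\]
By \eqref{eq:dyn}, this event is determined by the view.

It remains to specify $\chi$ and $F$. In cases (a) and (b), let $\bar\theta_m^{r,s}$ be the deterministic path that starts at $\theta_m^{0,0}$ and has increments $y_{m,s}$. Let $D_m^{r,s}=\theta_m^{r,s}-\bar\theta_m^{r,s}$. The average $\bar D_j^r$ of $D_m^{r,0}$ over $m\in\calM_j$ equals relay $j$'s starting point minus a constant.

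\textbf{Case (a).} Let $\chi_{j,m}^r=\psi(\langle\ee_m,\bar D_j^r\rangle/W)$. Since $\psi$ is nondecreasing, the relay's loss is convex. Let $\calR_m=\{-t\ee_m:t\ge0\}$. Each resident of a hidden group sends $-c_mf_m^{r,s}$, where
\[
f_m^{r,s}=\psi\big(\dist(D_m^{r,s},\calR_m)/W\big)\,\nabla\dist(D_m^{r,s},\calR_m),
\]
read as zero when the first factor vanishes. This is the gradient of the Moreau envelope, with parameter $W$, of the distance to the convex set $\{\dist(\cdot,\calR_m)\le W\}$. It is therefore the $(1/W)$-Lipschitz gradient of a convex function. Since $\calR_m-\ee_m\subseteq\calR_m$, we have $\langle f_m^{r,s},\ee_m\rangle\ge0$. In observed groups we set $f_m^{r,s}=0$. Thus $F_m^{r,s}=-h_mg_mf_m^{r,s}/\sigma_m$. All losses are convex and $O(1/W)$-smooth. For large $K$ they are $\beta$-smooth, and the instance has expansion $1$ by the remark after Definition~\ref{def:exp}.

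\textbf{Case (b).} Let $\chi_{j,m}^r=\psi(|\bar D_j^r|/W)$, and let residents send zero, so that $F=f=0$. The losses are $O(1/W)$-smooth, and the map in Definition~\ref{def:exp} is the identity.

\textbf{Case (c).} The residents store an approximation of $X_m$ in the scalar model. Let $\mathcal A=(K^{-1}\mathbb Z\cap[-3K^2,3K^2])^S$ be the set of counter values. Choose codewords $\mathrm{cw}_m(a)\in\theta_m^{0,0}+[0,c_m/8]$, with $\mathrm{cw}_m(0)=\theta_m^{0,0}$, such that $(a_m)_m\mapsto\sum_m\mathrm{cw}_m(a_m)$ is injective on $\mathcal A^M$. A generic choice works. Let $\lambda>0$ be the least gap between these sums. Sums over any fixed subset of the groups are then also $\lambda$-separated. Add residents until
\[
g_m\ge|\calN_m|/2,\qquad Kh_m\le\min\{\lambda/(8M),\,c_m/16\}.
\]
This changes neither $x$ nor $\Gamma_\infty$.

Suppose that an epoch starts with $\theta_m^{r,s}=\mathrm{cw}_m(a)+h_m\zeta$ and $|\zeta|\le2K$. Then the model determines $a$ and $\zeta$. The residents round $\zeta$ to the nearest point of $K^{-1}\mathbb Z$ and add it to the entry of $a$ for the preceding phase, obtaining $a'$. If $a'\in\mathcal A$, they set
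\[
F_m^{r,s}=\mathrm{cw}_m(a')-\theta_m^{r,s}-y_{m,s}.
\]
For large $K$ we have $|F_m^{r,s}|\le c_m/8+3Kh_m\le c_m/2$, so each resident's update $|\calN_m|F_m^{r,s}/g_m$ has size at most $c_m$. By \eqref{eq:dyn}, the next model is $\mathrm{cw}_m(a')+h_m\zeta_m^{r,s}$.

As long as all noises satisfy $|z|\le K$, induction shows that the models keep this form. The counter $a_m^r$ at the start of period $r$ then satisfies
\begin{equation}\label{eq:counter}
\|a_m^r-X_m^r\|\le\sqrt S+\max|\zeta|,
\end{equation}
where the maximum is over earlier epochs. The two terms account for rounding and for the last increment, which has not yet been added.

The sum of a relay's models is within $\lambda/4$ of the sum of their codewords. So its starting point determines $a_{m'}^r$ for all $m'\in\calM_j$. It sets $\chi_{j,m}^r=1$ if one of these counters has norm above $W$, and $\chi_{j,m}^r=0$ otherwise. On all other inputs, let $F=0$ and $\chi=0$.

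These updates are functions of one real variable with finitely many jumps. Their inputs are continuity points in the first epoch, and have densities afterwards. Interpolating over short enough intervals around the jumps changes $P$ and $P'$ by less than $e^{-K^2}$ in total variation, which does not affect \eqref{eq:goal}. The interpolated updates are derivatives of continuously differentiable losses. It therefore suffices to analyze the updates before interpolation.

\subsection{The Run with Worker $n$}

Let $\mathcal G$ be the event that $\|\sum_{r'<r}(z_m^{r',s}-x_{m,s}\ee_m)\|\le K^{3/5}$ for all $m$, $s$ and $r\le K$. If the noises had means $x_{m,s}\ee_m$, then $\mathcal G$ would have probability tending to one, by Kolmogorov's maximal inequality. On $\mathcal G$, the density of the true noise law with respect to this shifted law is at least $\exp(-\frac12K\|x\|^2-O(K^{3/5}))$. Hence $\log P(\mathcal G)\ge-\frac12K\|x\|^2-o(K)$.

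On $\mathcal G$, as long as all earlier values of $\chi$ and $f$ are zero, we have $\nu=0$. The quantities $X$, $D$ and $a$ are then $O(K^{3/5})=o(W)$, so the next values of $\chi$ and $f$ are zero too. By induction, $\mathcal G\subseteq E_K$ for large $K$. This proves the first half of \eqref{eq:goal}.

\subsection{The Run without Worker $n$}

Apply Lemma~\ref{lem:ldp} to $z^r=(z_m^{r,s})_{m,s}$. Let $\mathcal Z_K$ be the set of paths $Z^K$ for which $E_K$ occurs in the run without $n$.

\emph{Claim.} If paths $Z^K\in\mathcal Z_K$ converge uniformly to $Z$ along a sequence $K\to\infty$, then $I(Z)\ge J$.

The claim implies the second half of \eqref{eq:goal}. Indeed, for $J'<J$, the compact set $\{I\le J'\}$ misses the intersection of the decreasing closed sets $\overline{\bigcup_{K\ge K_0}\mathcal Z_K}$. It therefore misses one of them, and Lemma~\ref{lem:ldp} gives $\limsup_KK^{-1}\log P'(E_K)\le-J'$.

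To prove the claim, assume $I(Z)<\infty$. Uniform convergence to a continuous path gives $\max\|z_m^{r,s}\|=o(K)$. Regard the bounded sequences $\chi_{j,m}^r$ and $f_m^{r,s}$ as step functions of $u=r/K$. Pass to a subsequence along which they converge weakly in $L^2[0,1]$, with limits $\chi_{j,m}(u)$ and $f_{m,s}(u)$. These limits satisfy $\chi_{j,m}\ge0$ and $\langle f_{m,s},\ee_m\rangle\ge0$ almost everywhere. On any set where a sequence converges pointwise, its weak limit equals its pointwise limit almost everywhere.

The indefinite integrals of these step functions converge uniformly. Hence $X^{\lfloor uK\rfloor}/K$ converges uniformly to an absolutely continuous path $X(u)$ with
\begin{equation}\label{eq:fluidX}
\dot X_{m,s}=\dot Z_{m,s}-(x_{m,s}+\nu_{m,s})\ee_m,\qquad
\nu_{m,s}=\frac1{\sigma_m}\Big(\iota_m+2\cdot1_{\{s=0\}}\sum_j\chi_{j,m}\Big).
\end{equation}
In cases (a) and (b), $D_m^{\lfloor uK\rfloor,s}/K$ converges uniformly to a path $D_m(u)$, the same for every $s$, with $D_m(0)=0$ and
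\begin{equation}\label{eq:fluidD}
\dot D_m=h_m\sum_s\Big(\dot X_{m,s}-\frac{g_m}{\sigma_m}f_{m,s}\Big).
\end{equation}
In case (c), \eqref{eq:counter} applies for large $K$, so $a_m^{\lfloor uK\rfloor}/K\to X_m(u)$.

Let $B(u)=\{m:D_m(u)=0\}$ in cases (a) and (b), and $B(u)=\{m:X_m(u)=0\}$ in case (c). Since $E_K$ occurs and $W=o(K)$, the limits $X_m$ and $D_m$ vanish identically for observed $m$. So $B(u)$ is a cut. In case (a), let $U_m=\{u:D_m(u)\notin\calR_m\}$ and $U=\bigcup_mU_m$. In the other cases, let $U=\emptyset$.

\textbf{Step 1: relays that cross the cut raise alarms.} Let $u\notin U$ and $m\in B(u)$. Let $j$ be a relay of $m$ with $\calM_j\not\subseteq B(u)$.
\begin{itemize}
\item In case (a), $D_{m'}(u)=-t_{m'}\ee_{m'}$ with all $t_{m'}\ge0$. Here $t_m=0$, and $t_{m'}>0$ for some $m'\in\calM_j$. So $\langle\ee_m,\sum_{m'\in\calM_j}D_{m'}(u)\rangle>0$.
\item In case (b), exactly one of the two terms of $\sum_{m'\in\calM_j}D_{m'}(u)$ is nonzero.
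\item In case (c), $X_{m'}(u)\ne0$ for some $m'\in\calM_j$.
\end{itemize}
In each case, the quantity that the relay tests grows linearly in $K$, so $\chi_{j,m}^{\lfloor uK\rfloor}=1$ for large $K$. Therefore, for almost every $u\notin U$ and every $m\in B(u)$,
\begin{equation}\label{eq:nu}
\nu_{m,s}(u)\ge\frac{\iota_m+2k_m(B(u))\,1_{\{s=0\}}}{\sigma_m}.
\end{equation}

\textbf{Step 2: the cost outside $U$.} We show that $\|\dot Z_m(u)\|\ge\|x_m+\mu_m(B(u))\|$ for almost every $u\notin U$ and every $m\in B(u)$.

Suppose first that $m$ is observed, or that we are in case (c). Then $\omega_m=(1,0,\dots,0)$, and $\dot X_m=0$ almost everywhere on $\{u:m\in B(u)\}$. The inequality follows entry by entry from \eqref{eq:fluidX} and \eqref{eq:nu}.

Otherwise $\omega_m=\mathbf 1/S$, and $\dot D_m=0$ almost everywhere on that set. Taking the inner product of \eqref{eq:fluidD} with $\ee_m$ gives
\[
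\sum_s\langle\ee_m,\dot Z_{m,s}\rangle\ge\sum_s(x_{m,s}+\nu_{m,s})\ge\sum_s\big(x_{m,s}+\mu_{m,s}(B(u))\big)=\sqrt S\,\|x_m+\mu_m(B(u))\|.
\]
The equality holds because this vector is a nonnegative multiple of $\mathbf 1$. The left side is at most $\sqrt S\,\|\dot Z_m\|$, which proves the inequality.

Summing over $m\in B(u)$, we get $\frac12\|\dot Z(u)\|^2\ge J_{B(u)}\ge J$ for almost every $u\notin U$.

\textbf{Step 3: the cost on $U$, in case (a).} The set $U_m$ is empty for observed $m$, so let $m$ be hidden. Since $\calR_m$ is a cone, $\nabla\dist(\cdot,\calR_m)$ is invariant under scaling, and it is continuous off $\calR_m$. Hence, almost everywhere on $U_m$, each $f_{m,s}(u)$ equals the unit vector $\nabla\dist(D_m(u),\calR_m)$. Its inner product with $\ee_m$ is nonnegative, so \eqref{eq:fluidX} and \eqref{eq:fluidD} give
\[
\frac{d}{du}\dist(D_m(u),\calR_m)\le h_m\sum_s\Big(\|\dot Z_{m,s}\|-\frac{g_m}{\sigma_m}\Big)\qquad\text{almost everywhere on }U_m .
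\]
The left side vanishes almost everywhere off $U_m$, so its integral over $U_m$ is $\dist(D_m(1),\calR_m)\ge0$. By Cauchy--Schwarz, the assumption on $g_m$, and \eqref{eq:Jbound},
\[
\int_{U_m}\|\dot Z_m\|^2\ge\frac{Sg_m^2}{\sigma_m^2}\,|U_m|\ge2J\,|U_m|.
\]
Summing over $m$ gives $\frac12\int_U\|\dot Z\|^2\ge J|U|$.

Steps 2 and 3 give $I(Z)\ge J$. This proves the claim, hence \eqref{eq:goal} and the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

\textbf{Part (i).} Dropping the second term of $\Gamma^m$ gives $\sum_m\Gamma^m(w)\ge\E_w\capa(B)$. If $w$ is concentrated on one cut $B$, the sum equals $\alpha\,\capa(B)$.

\textbf{Part (ii).} The vector $\mu_m(B_l)$ can be nonzero only if $\rho_{m,n}=l$. List the $H$ chosen cuts as $B^{(1)}\supset\dots\supset B^{(H)}$. Given a sequence as in \eqref{eq:phi}, assign weight $w_l=(a_{l-1}-a_l)/(\alpha-1)$ to $B^{(l)}$.

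Let $\mu_m(B^{(l)})\ne0$. Then $\mu_m$ vanishes on the other chosen cuts, and $m\in B^{(l')}$ exactly when $l'\le l$. So $q_m=a_l/(\alpha-1)$, and
\[
\Gamma^m(w)=\tfrac12\|\mu_m(B^{(l)})\|^2\,w_l\Big(1+\frac{w_l}{q_m}\Big)=\tfrac12\|\mu_m(B^{(l)})\|^2\,w_l\frac{a_{l-1}}{a_l}.
\]
Summing over $m$ gives
\begin{equation}\label{eq:layers}
\Gamma_\Lambda(\alpha)\le\sum_{l=1}^H\capa(B^{(l)})\,w_l\frac{a_{l-1}}{a_l},
\end{equation}
and (ii) follows.

\textbf{Part (iii).} Let $m_1,\dots,m_{d+1}$ be a shortest path from $\calM_n$ to $\calM_i$. For $l\ge2$, let $k_l\ge1$ be the number of workers shared by $m_{l-1}$ and $m_l$. They are all relays, since $n\notin\calN_{m_l}$. Put $\underline\mu_1=\mathbf 1/\sigma_{m_1}$, and $\underline\mu_l=2k_l\omega_{m_l}/\sigma_{m_l}$ for $l\ge2$.

For a cut $B$, let $l(B)$ be the least $l$ such that $m_l,\dots,m_{d+1}\in B$. If $l(B)=l$, then $\mu_{m_l}(B)\ge\underline\mu_l$ entrywise. Given $w$, let $w_l=w(l(B)=l)$ and $a_l=1+(\alpha-1)\sum_{l'>l}w_{l'}$. Since $m_l\notin B$ implies $l(B)>l$, we have $q_{m_l}\le a_l/(\alpha-1)$. All the vectors involved are nonnegative, so
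\begin{equation}\label{eq:path}
\sum_m\Gamma^m(w)\ge\sum_{l=1}^{d+1}\tfrac12\|\underline\mu_l\|^2\,w_l\frac{a_{l-1}}{a_l}.
\end{equation}
This proves (iii), with $C'=\min_l\frac12\|\underline\mu_l\|^2$. In Example~\ref{ex:string} we have $\frac12\|\underline\mu_l\|^2=\capa(B_{l-1})$, so \eqref{eq:layers} and \eqref{eq:path} together give \eqref{eq:string}.

\textbf{Part (iv).} The choice $a_l=\alpha^{1-l/H}$ gives $\Phi_H\le\alpha^{1/H}$. Next, let $b=\alpha^{1/(2^H-1)}$ and take $a_l=\max\{1,\alpha2^{-l}b^{1-2^l}\}$. This sequence is nonincreasing, with $a_0=\alpha$ and $a_H=1$. The terms of \eqref{eq:phi} with $a_{l-1}=1$ vanish. The others are at most $a_{l-1}^2/a_l\le4\alpha b\,2^{-l}$. So $\Phi_H\le4\alpha b/(\alpha-1)\le5b$ when $\alpha\ge5$. When $\alpha<5$, we have $\Phi_H\le\alpha<5b$.

For the lower bound, every admissible sequence satisfies
\[
\prod_{l=1}^H\big(a_{l-1}^2/a_l\big)^{2^{-l}}=\alpha .
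\]
The exponents sum to $1-2^{-H}$, so $a_{l-1}^2/a_l\ge\alpha b$ for some $l$. The corresponding term of \eqref{eq:phi} is at least $\alpha(b-1)$, and hence $\Phi_H\ge b-1$. Also $\Phi_H\ge1$, because $a_{l-1}/a_l\ge1$. Thus $\Phi_H\ge b/2$.

The last statement of the theorem follows from (ii) with $H=d+1$, together with (iii) and (iv). \hfill$\blacksquare$

\end{document}
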